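# Q Can Choose Its Moves: Optimal Rates for Fitted Q-Iteration in Convex-Concave Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta et al. (2026) gave a finite-sample bound for fitted $Q$-iteration in continuous-action zero-sum Markov games with convex-concave function approximation. With $n$ samples per iteration and joint action dimension $d$, their bound on the $Q$-function error, taken uniformly over actions, decays as $n^{-1/(2d+4)}$. We improve this to $n^{-2/(m+4)}$ by choosing actions adaptively. Here $m=d$ in general, and $m$ is the larger player's action dimension for their architecture. We prove that no algorithm has a better worst-case exponent. We also show that any fixed sampling distribution can force the effective horizon to enter the sample complexity with power at least $m+2$, whereas adaptive sampling needs only a constant power. Finally, we learn pure strategies whose Nash gap has statistical error $\tilde O(d/\sqrt n)$.

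## 1 Introduction

We study how many transitions are needed to learn the $Q$-function of a discounted two-player zero-sum Markov game with continuous states and actions. Gupta et al. (2026) use approximators that are convex in the minimizer's action and concave in the maximizer's action, so that each Bellman update has a pure saddle point. Their Theorem 1 bounds the expected supremum over actions of $|Q_K-Q^*|$. After tuning, it gives the rate $n^{-1/(2d+4)}$. Its statistical argument uses Lipschitz continuity and makes no use of convexity.

In this work, convex-concavity also determines where to sample. If two convex-concave functions differ most at some action pair, then one common perturbation makes that pair a saddle point of both. We therefore sample near the saddle points of randomly perturbed copies of the current estimate. In addition, only errors in the *value* of each stage game pass through the Bellman operator. We learn these values at a nearly parametric rate, so the expensive uniform fit is needed only once.

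Besides Gupta et al., the closest work is Haußmann et al. (2026), who sharpen the single-agent analysis of Antos et al. (2007). They prove policy-loss rates $n^{-\beta/(d+2\beta)}$ for residuals of smoothness $\beta\le2$, with matching lower bounds when convexity is not assumed. For Lipschitz classes their rate is $n^{-1/(d+2)}$, which our adaptive rates beat. Simchowitz et al. (2018) showed that adaptive sampling improves uniform estimation of one convex function on an interval. Their secant construction uses repeated queries of the same function. Here the functions are multivariate saddles, and a state is typically seen only once. Our contributions are as follows.

- **Contribution 1.** We prove the rate $n^{-2/(m+4)}$ for the error studied by Gupta et al. Each fit enlarges the approximation and oracle errors by only a universal constant (Theorem 1).
- **Contribution 2.** We remove the multi-step concentrability and horizon factor from the slowly decaying term (Theorem 2). We also obtain a Nash gap bound with no curse of dimensionality (Corollary 1).
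- **Contribution 3.** We prove that the exponent $2/(m+4)$ is optimal, and that no fixed sampling distribution attains these guarantees (Theorem 3).

The table gives worst-case statistical rates for classes with logarithmic metric entropy, up to logarithmic factors.

| | $Q$-function error | Nash gap |
|---|---|---|
| Gupta et al., fixed sampling | $n^{-1/(2d+4)}$ | $n^{-1/(2d+4)}$ |
| This paper, fixed sampling | $n^{-1/(m+2)}$, optimal | $n^{-1/(m+2)}$, optimal |
| This paper, adaptive actions | $n^{-2/(m+4)}$, optimal | $d\,n^{-1/2}$ |

## 2 Preliminaries

**Notation.** The symbols $C,C_0,C_1,c$ denote positive universal constants, and $C,c$ may change between lines. We write $|\cdot|$ for the Euclidean norm. All minimizers and oracles are chosen measurably.

The game is $(\mathcal S,\mathcal U,\mathcal V,P,r,\gamma)$. The minimizer chooses $u\in\mathcal U\subset\mathbb R^{d_u}$ and the maximizer chooses $v\in\mathcal V\subset\mathbb R^{d_v}$. Both sets are compact and convex. After passing to affine hulls, both have nonempty interior. Put $a=(u,v)$, $\mathcal A=\mathcal U\times\mathcal V$, $d=d_u+d_v$ and $D=\operatorname{diam}\mathcal A$.

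For continuous $f:\mathcal A\to\mathbb R$, let $\|f\|=\max|f|$, $\operatorname{osc}f=\max f-\min f$, and
$$\operatorname{val}f=\min_u\max_vf(u,v),\qquad \operatorname{gap}_f(u,v)=\max_{v'}f(u,v')-\min_{u'}f(u',v).$$

States are drawn from a fixed distribution $\sigma_{\mathcal S}$. For $h:\mathcal S\times\mathcal A\to\mathbb R$, write $h(s)=h(s,\cdot)$ and $\|h\|_{(p)}=(\mathbb E_{s\sim\sigma_{\mathcal S}}\|h(s)\|^p)^{1/p}$. The Bellman operator is
$$\mathcal TQ(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\operatorname{val}Q(s').$$
Its fixed point is $Q^*$, and $V^*(s)=\operatorname{val}Q^*(s)$. Let $V^{\pi,\mu}$ be the return of pure stationary policies $\pi,\mu$. We use the two criteria of Gupta et al.:
$$\operatorname{Err}_\rho(Q)=\mathbb E_{s\sim\rho}\|Q(s)-Q^*(s)\|,\qquad \operatorname{NashGap}_\rho(\pi,\mu)=\mathbb E_{\rho}\Big[\sup_{\mu'}V^{\pi,\mu'}-\inf_{\pi'}V^{\pi',\mu}\Big].$$

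## 3 Convex-Concave Action Sampling

Let $\mathcal F$ be a class of functions on $\mathcal S\times\mathcal A$ whose sections $f(s)$ are convex-concave and $L$-Lipschitz. Call it *bilinearly coupled* if every member has the form
$$f(s,u,v)=f^1(s,u)-f^2(s,v)+u^\top\mathsf M(s)v.$$
The networks of Gupta et al. have this form. Set $m=\max(d_u,d_v)$ for such classes, and $m=d$ otherwise.

A *design* assigns an action distribution $p(\cdot|s)$ to each state $s$, reference function $f_0\in\mathcal F$ and scale $\eta>0$. For $f,f'\in\mathcal F$, define
$$E_{f,f'}(s)=\Big\{a:\ 16|f-f'|(s,a)\ge\|f(s)-f'(s)\|-\tfrac14\big(\|f(s)-f_0(s)\|+\eta\big)\Big\}.\tag{1}$$
These actions reveal the distance between $f$ and $f'$, up to a fraction of the reference error. A design has *width* $W$, a nonincreasing function, if $p(E_{f,f'}(s)|s)\ge1/W(\eta)$ for all $s,f_0,f,f',\eta$.

**Proximal design.** Fix $\bar a=(\bar u,\bar v)\in\mathcal A$, suppress the state, and replace $\eta$ by $\min(\eta,LD)$. With $\beta=L/D$, put
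$$f^z(u,v)=f(u,v)+\tfrac\beta2|u-z_u|^2-\tfrac\beta2|v-z_v|^2,$$
$$\mathcal C_t(z)=\{u:\max_vf_0^z(u,v)\le\operatorname{val}f_0^z+t\}\times\{v:\min_uf_0^z(u,v)\ge\operatorname{val}f_0^z-t\}.$$
For $t>0$, this is a product of convex bodies. Draw $z$ uniformly from the ball of radius $4D$ about $\bar a$. Independently draw $j\ge0$ with probability $2^{-j-1}$. Then draw $a$ uniformly from $\mathcal C_{3\cdot4^j\eta}(z)$.

For a bilinearly coupled class, use instead an equal mixture of three distributions: this design on $\mathcal U\times\{\bar v\}$, this design on $\{\bar u\}\times\mathcal V$, and the uniform distribution on $\mathcal A$.

**Lemma 1.** *Let $\lambda_\eta=C_0\max(1,LD/\eta)$.*

*(a) The proximal design has width $W(\eta)=\lambda_\eta^{m/2}$.*

*(b) A fixed design with $p(\cdot|s)\ge\bar c\operatorname{Unif}(\mathcal A)$ has width $\lambda_\eta^m/\bar c$.*

*(c) Suppose all sections extend holomorphically, with a common bound, to a common complex neighborhood of $\mathcal A$. Then the design in (b) also has width $(C_{\mathcal F}\log(2+1/\eta))^{2m}/\bar c$, where $C_{\mathcal F}$ depends on that bound, the neighborhood and $D$.*

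Part (a) is the main new geometric step. Its parametrization by $z$ is Minty's (1962), and its exponent is the analogue for saddle functions of Dudley's (1974) approximation bound for convex bodies.

**Gaussian cross design.** This design is for estimating values. First let $f$ be convex and $L$-Lipschitz on a convex body $\mathcal X\subset\mathbb R^\ell$ of diameter at most $D$, and rescale so that $L=D=1$. For $\zeta\in(0,1/2]$, put $J=\lceil\log_2(1/\zeta)\rceil$, $\Lambda=C_1\ell2^J$, and
$$\bar f(x)=\min_{y\in\mathcal X}\{f(y)+|x-y|\}+\Lambda^8\operatorname{dist}(x,\mathcal X).$$
Draw $T$ uniformly from $\{2^{-j}/\ell:0\le j\le J\}$. Let the vector $x_0$ and the invertible matrix $S$ minimize
$$\mathbb E\bar f(x_0+SZ)-T\log|\det S|,\qquad Z\sim\mathcal N(0,I_\ell).\tag{2}$$
The *Gaussian design* of $f$ is the law of the Euclidean projection of $x_0+SZ$ onto $\mathcal X$.

For convex-concave $f$, let an oracle return $\mathcal O_\epsilon(f)=(u_f,v_f)$ with $\operatorname{gap}_f(u_f,v_f)\le\epsilon$. With probability $1/2$, the *cross design* $q(f)$ plays $v_f$ and draws $u$ from the Gaussian design of $f(\cdot,v_f)$. Otherwise it plays $u_f$ and draws $v$ from the Gaussian design of $-f(u_f,\cdot)$.

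**Lemma 2.** *For all $L$-Lipschitz convex-concave $f,g$ on $\mathcal A$,*
$$|\operatorname{val}f-\operatorname{val}g|+\operatorname{gap}_g(\mathcal O_\epsilon(f))\le C\big(d\log(d/\zeta)\,\|f-g\|_{L^2(q(f))}+\zeta LD+\epsilon\big).$$

Exploratory distributions of this kind for convex minimization are due to Bubeck and Eldan (2016) and Lattimore (2020). Our proof uses Gaussian smoothing identities, as do Lattimore and György (2023) and Bakhtiari et al. (2026). Problem (2) is Gaussian variational inference (Opper and Archambeau, 2009).

## 4 Adaptive Minimax Fitted Q-Iteration

Let $N(\eta)$ be the size of a smallest sup-norm $\eta$-net $\mathcal G_\eta\subset\mathcal F$. A *sample for $Q$* consists of a fresh state $s\sim\sigma_{\mathcal S}$, an action $a$ from the current design, and the target
$$y=r(s,a)+\gamma\,Q\big(s',\mathcal O_\epsilon(Q(s'))\big),\qquad s'\sim P(\cdot|s,a).$$
The learner never chooses states. The only change to the sampling model of Gupta et al. is that the action distribution may depend on earlier data.

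> **Subroutine Fit$(Q,\eta,\delta)$**, for a design of width $W$ and $0<\eta\le Q_{\max}$.
>
> 1. Set $J=\lceil\log_2(Q_{\max}/\eta)\rceil$, choose any $f_0\in\mathcal G_\eta$, and put
> $$n(\eta,\delta)=\big\lceil14\,Q_{\max}^2W(\eta)\,\eta^{-2}\log(4N(\eta)^3/\delta)\big\rceil.$$
> 2. For $j=0,\dots,J$:
>    - Draw $n_j=\lceil2^{j-J}n(\eta,\delta)\rceil$ samples for $Q$, using reference $f_j$ and scale $\eta_j=2^{J-j}\eta$.
>    - With that reference and scale in (1), define for $f,f'\in\mathcal G_\eta$ the tests
>    $$\psi_{f,f'}(s,a)=\operatorname{sign}\big((f-f')(s,a)\big)\frac{\mathbf 1\{a\in E_{f,f'}(s)\}}{p(E_{f,f'}(s)|s)}.$$
>    - Let $f_{j+1}$ minimize $\max_\psi\big|n_j^{-1}\sum_i\psi(s_i,a_i)(f(s_i,a_i)-y_i)\big|$ over $f\in\mathcal G_\eta$.
> 3. Return $f_{J+1}$.

> **Algorithm 1.** Start from $Q_0\in\mathcal F$ and set $Q_{k+1}=\operatorname{Fit}(Q_k,\eta,\delta/K)$ for $k=0,\dots,K-1$.

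The fitting step is a minimum-distance estimator in the sense of Yatracos (1985). Amortila et al. (2024) earlier used regions of disagreement to limit the effect of misspecification.

**Sources of error.** The errors are the oracle tolerance $\epsilon$, the statistical accuracy $\eta$, and the approximation error
$$\Delta_p=\sup_{Q\in\mathcal F}\inf_{f\in\mathcal F}\|f-\mathcal TQ\|_{(p)},\qquad p=1,2.$$
The last vanishes under Bellman completeness, that is, when $\mathcal T\mathcal F\subset\mathcal F$.

**Assumption 1 (Game).** $\mathcal S$ is compact, $r$ is continuous with $|r|\le R_{\max}$, and $P$ is weakly continuous.

**Assumption 2 (Function Approximation).** $\mathcal F$ is as in Section 3 and has finite covering numbers. Its members are continuous and bounded in absolute value by $Q_{\max}\ge R_{\max}/(1-\gamma)$.

**Assumption 3 (Minimax Oracle).** The oracle $\mathcal O_\epsilon$ is available for $L$-Lipschitz convex-concave functions.

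**Assumption 4 (Concentrability).** For $\nu\in\{\rho,\sigma_{\mathcal S}\}$, we have $C_\nu=(1-\gamma)\sum_{j\ge0}\gamma^jc_j(\nu)<\infty$, where
$$c_j(\nu)=\sup_{\pi^1,\dots,\pi^j:\mathcal S\to\mathcal A}\big\|d(\nu P^{\pi^1}\cdots P^{\pi^j})/d\sigma_{\mathcal S}\big\|_\infty .$$

We do not need the further assumptions of Gupta et al. that $r$ and $P$ are Lipschitz and that $Q^*$ has pure saddle points.

**Theorem 1.** *Let Assumptions 1–4 hold, $\delta\in(0,1)$ and $0<\eta\le Q_{\max}$. Algorithm 1 uses at most $3n(\eta,\delta/K)$ transitions per iteration, and with probability at least $1-\delta$,*
$$\operatorname{Err}_\rho(Q_K)\le2Q_{\max}\gamma^K+\frac{110\,C_\rho}{1-\gamma}\,(\Delta_1+\gamma\epsilon+\eta).$$
*With the proximal design and $\eta\le LD$, a budget of $n$ transitions per iteration suffices whenever*
$$\eta\ge C\,(LD)^{\frac m{m+4}}\left(\frac{Q_{\max}^2\log(2KN(\eta)/\delta)}{n}\right)^{\frac2{m+4}}.$$

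The proof is in Appendix A. Under the assumptions of Gupta et al. and in their notation, their Lemma 3 gives, for every $\eta_2>0$,
$$\Delta_1\le\Delta_2\le\sqrt6(L_{\mathcal F}+L_r+2\gamma Q_{\max}L_P)\eta_2+\frac{2(\delta_{\rm approx}+\gamma\epsilon)}{\sqrt{cV(\eta_2/2)}}.$$
Also $C_\rho\le c_0(\rho)C_{\sigma_{\mathcal S}}$. Our approximation and oracle terms are therefore at most a universal multiple of their bound, while the statistical exponent is larger. For a bilinearly coupled class with $d_u=d_v=2$, it rises from $1/12$ to $1/3$.

Theorem 1 also applies to their fixed sampling distribution, for which Lemma 1(b) gives $\tilde O(n^{-1/(m+2)})$. A softplus network is jointly real-analytic in its parameters and inputs, so for a compact parameter set it satisfies Lemma 1(c). For each such class the rate is $\tilde O(n^{-1/2})$, with a class-dependent constant and a power of the logarithm that grows with $m$.

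Theorem 1 multiplies $\eta$ by $C_\rho/(1-\gamma)$, so this factor enters the sample complexity with a dimension-dependent power. The next algorithm avoids this by learning values first. Pairing online regression with an exploratory distribution follows Foster et al. (2021).

> **Algorithm 2.** Fix $n,K\ge1$, $0<\eta\le Q_{\max}$, $\delta\in(0,1)$ and $Q_0\in\mathcal F$. Put $\mathcal G=\mathcal G_{Q_{\max}/\sqrt n}$ and $\zeta=(2+nLD/Q_{\max})^{-1}$.
>
> 1. For $k=0,\dots,K-1$:
>    - For $t=1,\dots,n$, let $f_t$ be the average of the $f\in\mathcal G$ with weights proportional to $\exp\big(-\sum_{i<t}(f(s_i,a_i)-y_i)^2/(8Q_{\max}^2)\big)$. Draw a sample for $Q_k$ with $a_t\sim q(f_t(s_t))$.
>    - Let $Q_{k+1}$ minimize $\sum_{t\le n}(f(s_t,a_t)-y_t)^2$ over $\mathcal G$.
> 2. Using the $f_t$ of the last iteration, return the policies $(\hat\pi,\hat\mu)(s)=\frac1n\sum_t\mathcal O_\epsilon(f_t(s))$.
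> 3. Return $\hat Q=\operatorname{Fit}(Q_K,\eta,\delta/2)$, using the proximal design.

**Theorem 2.** *Under Assumptions 1–4, put*
$$\mathcal E=C\,d\log(d/\zeta)\Big(\Delta_2+\epsilon+Q_{\max}\sqrt{\log(2K|\mathcal G|/\delta)/n}\Big).$$
*Algorithm 2 uses at most $Kn+3n(\eta,\delta/2)$ transitions, and with probability at least $1-\delta$,*
$$\operatorname{Err}_\rho(\hat Q)\le2Q_{\max}\gamma^K+\frac{C_\rho\,\mathcal E}{1-\gamma}+110\,c_0(\rho)(\Delta_1+\gamma\epsilon+\eta).$$

The proof is in Appendix B. Consider a Bellman-complete class with logarithmic entropy, negligible $\epsilon$, and $\rho=\sigma_{\mathcal S}$. Error $\alpha\le\min(LD,Q_{\max})$ then costs
$$\tilde O\left(\frac{Q_{\max}^2\log N}{\alpha^2}\left[\Big(\frac{CLD}{\alpha}\Big)^{m/2}+\frac{d^2C_\rho^2}{(1-\gamma)^3}\right]\right)\tag{3}$$
transitions in total, where $N$ is the size of the larger net. In comparison, the sample bound of Gupta et al. contains the factor $(C_\rho/((1-\gamma)\alpha))^{2d+4}$.

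**Corollary 1.** *Under the same assumptions, the policies of Algorithm 2 use only $Kn$ transitions and satisfy, with probability at least $1-\delta$,*
$$\operatorname{NashGap}_\rho(\hat\pi,\hat\mu)\le\frac{4C_\rho}{1-\gamma}\Big(2Q_{\max}\gamma^K+\frac{C_{\sigma_{\mathcal S}}\,\mathcal E}{1-\gamma}\Big).$$

The proof is in Appendix C.

## 5 Lower Bounds

**Theorem 3.** *Let $\mathcal U,\mathcal V$ be unit balls, $\gamma\in[1/2,1)$, $0<\alpha\le c$, and $M\in\mathbb N$. Let $m$ be $d$ or $\max(d_u,d_v)$. For each claim below, there are a known class $\mathcal F$ and a family of games with a known reward such that:*

- *Assumptions 1–4 hold with $L=1$, $Q_{\max}=3/(1-\gamma)$, $\rho=\sigma_{\mathcal S}$ and $C_\rho\le3/2$.*
- *Every game has Lipschitz $r$ and $P$, and $\mathcal F$ is Bellman complete for it.*
- *$\log N(\eta)\le CMm\log\frac2{(1-\gamma)\alpha\eta}$ for $\eta\le1$, and $\mathcal F$ is bilinearly coupled if $m=\max(d_u,d_v)$.*

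*(a) Any learner using at most $M(c/\alpha)^{m/2+2}$ transitions has $\mathbb E\operatorname{Err}_\rho\ge\alpha$ on some game, even if it chooses both states and actions adaptively.*

*(b) Any learner using at most $\big(c/((1-\gamma)\alpha)\big)^{m+2}$ transitions, at state-action pairs chosen independently of its observations, has $\mathbb E\operatorname{Err}_\rho\ge\alpha$ on some game. The same holds for $\mathbb E\operatorname{NashGap}_\rho$.*

The proof is in Appendix D. For fixed $m$ and $\gamma$, part (a) matches Theorem 1 in both accuracy and entropy, up to logarithms. Part (b) shows that (3) and Corollary 1 require adaptive actions.

## 6 Conclusion

The optimal worst-case exponent for learning convex-concave $Q$-functions uniformly over actions is $2/(m+4)$ with adaptive actions and $1/(m+2)$ with fixed sampling. Adaptive actions also remove the dimension-dependent power of the horizon and give Nash gaps of order $\tilde O(d/\sqrt n)$.

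These guarantees are statistical. Like the exact nonconvex regression of Gupta et al., our searches over nets are not computationally efficient, and the universal constants are large. Theorem 2 multiplies the approximation error by $\tilde O(d)$. We do not claim that the remaining powers of $d$ and $1/(1-\gamma)$ are optimal.

## Appendix A: Proof of Theorem 1

### A.1 Useful Inequalities

**Fact 1 (Bernstein).** The average of $n$ i.i.d. centered variables, bounded by $b$ and of variance at most $v$, exceeds $t$ in absolute value with probability at most $2\exp(-nt^2/(2v+2bt/3))$.

**Fact 2 (Bernstein; Markov).** A function holomorphic and bounded by $B$ on a complex neighborhood of $[0,1]$ is approximated on $[0,1]$ within $C'Be^{-c'q}$ by a polynomial of degree at most $q$. Here $C',c'>0$ depend only on the neighborhood. Every polynomial $\mathsf p$ of degree at most $q$ satisfies $\max_{[0,1]}|\mathsf p'|\le2q^2\max_{[0,1]}|\mathsf p|$.

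### A.2 Proof of Lemma 1

Fix the state and put $h=f-f'$. In parts (a) and (b) we may assume $\eta\le LD$. For a convex set $X\ni a_0$, write $X[a_0,t]=a_0+t(X-a_0)$. This subset has relative volume $t^{\dim X}$.

Steps 1 and 2 bound from below the probability of
$$2|h(a)|\ge\|h\|-\tfrac1{32}(\|f-f_0\|+\eta),\tag{4}$$
which implies $a\in E_{f,f'}$. In these two steps, $\mathcal A$ has dimension $\ell\ge1$ and diameter at most $D$, and one of its factors may be a single point.

**Step 1: the proximal design.** Put $\theta=2^{-13}$ and
$$\omega=\max\{\eta,\ \tfrac12\operatorname{osc}(f-f_0),\ \tfrac12\operatorname{osc}(f'-f_0)\}\le LD.$$
Choose $j\ge0$ with $\tau=4^j\eta\in[\omega,4\omega)$. We claim that
$$\Pr\{|h(a)|\ge\|h\|-18\theta\tau\}\ge\tfrac12\big(\theta^3\eta/(8LD)\big)^{\ell/2}.\tag{5}$$
The claim is symmetric in $f$ and $f'$. We may therefore assume $h(a_0)=\|h\|$ at some $a_0=(u_0,v_0)$.

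Let $\xi_u$ be a subgradient of $f(\cdot,v_0)$ at $u_0$, and $\xi_v$ a supergradient of $f'(u_0,\cdot)$ at $v_0$. Both can be chosen with norm at most $L$, since an $L$-Lipschitz convex function has an $L$-Lipschitz convex extension to the whole space. Because $h\le h(a_0)$,
$$f'(u,v_0)-f'(a_0)\ge f(u,v_0)-f(a_0)\ge\langle\xi_u,u-u_0\rangle,$$
$$f(u_0,v)-f(a_0)\le f'(u_0,v)-f'(a_0)\le\langle\xi_v,v-v_0\rangle.$$

Set $z_0=(u_0+\xi_u/\beta,\ v_0-\xi_v/\beta)$, and suppose $|z-z_0|^2\le2\theta\tau/\beta$. Completing the square gives, for both $g\in\{f,f'\}$ and all $u,v$,
$$g^z(u,v_0)\ge g^z(a_0)-\theta\tau,\qquad g^z(u_0,v)\le g^z(a_0)+\theta\tau.\tag{6}$$
Since $\operatorname{osc}(g-f_0)\le2\tau$, it follows that $\operatorname{gap}_{f_0^z}(a_0)\le2\theta\tau+2\tau\le3\tau$. Hence $a_0$ belongs to $\mathcal C=\mathcal C_{3\tau}(z)$. On $\mathcal C$ we have $|f_0^z-\operatorname{val}f_0^z|\le3\tau$, so $g^z$ oscillates by at most $8\tau$ there.

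Let $(u,v)\in\mathcal C[a_0,\theta]$, and write $u=(1-\theta)u_0+\theta u'$. Because $\mathcal C$ is a product, $(u',v)\in\mathcal C$. Convexity and (6) give
$$g^z(u,v)\le(1-\theta)g^z(u_0,v)+\theta g^z(u',v)\le g^z(a_0)+9\theta\tau.$$
Concavity in $v$ gives $g^z(u,v)\ge g^z(a_0)-9\theta\tau$ in the same way. As $h=f^z-(f')^z$, we conclude that $h\ge\|h\|-18\theta\tau$ on $\mathcal C[a_0,\theta]$.

The admissible $z$ form a ball of radius at most $D$, whose center is within $(1+\sqrt2)D$ of $\bar a$. This ball lies inside the sampling ball. The probability of drawing this $j$, an admissible $z$, and an action in $\mathcal C[a_0,\theta]$ is
$$2^{-j-1}\Big(\frac{\theta4^j\eta}{8LD}\Big)^{\ell/2}\theta^\ell .$$
Since $\ell\ge1$, this proves (5).

Finally, $18\theta\tau\le\omega/64$ and $\omega\le\eta+\|f-f_0\|+\|h\|$. Thus (4) holds with probability at least $(\eta/(CLD))^{\ell/2}$.

**Step 2: the uniform design.** Let $a_0$ maximize $|h|$. As $h$ is $2L$-Lipschitz, (4) holds on $\mathcal A[a_0,\eta/(128LD)]$. This set has probability $(\eta/(128LD))^\ell$.

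In case (c), fix $a\in\mathcal A$ and put $\varphi(t)=h(a_0+t(a-a_0))$. By Fact 2, $\varphi$ is within $\eta'=\eta/256$ of a polynomial of degree at most $q$, where $1\le q\le C_{\mathcal F}\log(2+1/\eta)$ is independent of $a$. For $0\le t\le1/(4q^2)$, Markov's inequality gives
$$|\varphi(t)|\ge\|h\|-2\eta'-\tfrac12(\|h\|+\eta').$$
So (4) holds on $\mathcal A[a_0,1/(4q^2)]$, which has probability $(2q)^{-2\ell}$.

A design dominating $\bar c\operatorname{Unif}(\mathcal A)$ loses at most the factor $\bar c$. This proves the lemma when $m=d$.

**Step 3: bilinear coupling.** For some matrix $\mathsf M$,
$$h(u,v)=h(u,\bar v)+h(\bar u,v)-h(\bar a)+b(u,v),\qquad b(u,v)=(u-\bar u)^\top\mathsf M(v-\bar v).$$
Suppose first that $|h|$ reaches $\|h\|/8$ on one of the two slices through $\bar a$. Apply (4) on that slice, which has dimension at most $m$. Multiplying by $8$ gives the inequality in (1).

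Otherwise $\|h-b\|\le\frac38\|h\|$ and $\|b\|\ge\frac58\|h\|$. Let $a_0$ maximize $|b|$. Since $b$ is affine in each argument, on $\mathcal A[a_0,1/20]$ we have
$$|b|\ge\big(2(19/20)^2-1\big)\|b\|\ge\tfrac12\|h\|.$$
Hence $|h|\ge\|h\|/8$ on this set. The set lies in $E_{f,f'}$ and has uniform probability $20^{-d}\ge400^{-m}$.

In either case, one of the three mixture components gives the required probability, after enlarging the constants. This proves (a). For (b) and (c), use uniform distributions on the slices and average over uniform $\bar a$. The averaged mixture is exactly $\operatorname{Unif}(\mathcal A)$. ∎

### A.3 Per-iteration Error Bound

**Lemma 3.** *For $Q\in\mathcal F$, Fit$(Q,\eta,\delta)$ uses at most $3n(\eta,\delta)$ transitions. With probability at least $1-\delta$, its output $f$ satisfies $\|f-\mathcal TQ\|_{(1)}\le110(\Delta_1+\gamma\epsilon+\eta)$.*

*Proof.* The sample count is at most $2n(\eta,\delta)+J+1\le3n(\eta,\delta)$.

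Let $g(s,a)=\mathbb E[y|s,a]$. Then $|y|\le Q_{\max}$ and $|g-\mathcal TQ|\le\gamma\epsilon$. Choose $f^*\in\mathcal G_\eta$ with
$$b:=\|f^*-g\|_{(1)}\le\Delta_1+\eta+\gamma\epsilon.$$

Condition on the rounds before $j$, and write $W=W(\eta)$. Every test satisfies $|\psi|\le W$ and $\mathbb E[|\psi|\mid s]\le1$. Therefore $\mathbb E\psi^2\le W$, and $|\mathbb E\psi h|\le\|h\|_{(1)}$ for every $h$.

Apply Fact 1 to $\psi(f-y)$, centered, with variance bound $4Q_{\max}^2W$, range bound $4Q_{\max}W$ and $t=\eta_j\le2Q_{\max}$. Its empirical mean is within $\eta_j$ of $\mathbb E\psi(f-g)$, except with probability
$$2\exp\Big(-\frac{n_j\eta_j^2}{14Q_{\max}^2W}\Big)\le2\Big(\frac\delta{4N(\eta)^3}\Big)^{2^{J-j}}.$$
Each round has at most $N(\eta)^3$ pairs $(\psi,f)$. Summing over pairs and rounds gives failure probability at most $\delta$.

On the remaining event, the objective at $f^*$ is at most $b+\eta_j$. Hence $|\mathbb E\psi(f_{j+1}-g)|\le b+2\eta_j$ for every test. Put $x_j=\|f^*-f_j\|_{(1)}$ and take $\psi=\psi_{f^*,f_{j+1}}$. By (1),
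$$x_{j+1}-\tfrac14(x_j+\eta_j)\le16\,\mathbb E\psi(f^*-f_{j+1})\le32(b+\eta_j).$$
Since $x_0\le2Q_{\max}\le2\eta_0$, induction gives $x_j\le43b+132\eta_j$, with $\eta_{J+1}=\eta/2$. Thus
$$\|f_{J+1}-\mathcal TQ\|_{(1)}\le44b+66\eta+\gamma\epsilon\le110(\Delta_1+\gamma\epsilon+\eta).\qquad∎$$

### A.4 Error Propagation Across Iterations

Write $\mathcal Pe(s)=\max_a\mathbb E[e(s')|s,a]$. The next argument is standard (Munos and Szepesvári, 2008).

**Lemma 4.** *Let $e_k,\xi_k\ge0$ be measurable functions of the state, with $e_k$ continuous for $k<K$. Suppose $e_0\le2Q_{\max}$, $e_{k+1}\le\xi_k+\gamma\mathcal Pe_k$, and $\mathbb E_{\sigma_{\mathcal S}}\xi_k\le b$. Then $\mathbb E_\rho e_K\le2Q_{\max}\gamma^K+C_\rho b/(1-\gamma)$.*

*Proof.* By continuity, $\mathcal Pe_k=P^{\pi_k}e_k$ for a measurable $\pi_k$. Unrolling the recursion gives
$$e_K\le2Q_{\max}\gamma^K+\sum_{j<K}\gamma^jP^{\pi_{K-1}}\cdots P^{\pi_{K-j}}\xi_{K-1-j}.$$
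The $j$th summand has $\rho$-mean at most $\gamma^jc_j(\rho)b$. ∎

Take $e_k(s)=\|Q_k(s)-Q^*(s)\|$ and $\xi_k(s)=\|Q_{k+1}(s)-\mathcal TQ_k(s)\|$. Assumptions 1 and 2 give continuity. The recursion holds because $|\operatorname{val}f-\operatorname{val}g|\le\|f-g\|$. Lemma 3, a union bound over $k$, and Lemma 4 give the error bound of Theorem 1. Substituting Lemma 1(a) into $n(\eta,\delta/K)$ gives the stated budget. ∎

## Appendix B: Proof of Theorem 2

### B.1 Proof of Lemma 2

First let $f,g$ be convex and $1$-Lipschitz on $\mathcal X\subset\mathbb R^\ell$, with $D=1$. Let $q_T$ be the Gaussian design of $f$ at a fixed $T$, and put $R=\sqrt{20\log\Lambda}$. We show that
$$\|f-g\|_{L^2(q_T)}\le\frac T{8R}\quad\Longrightarrow\quad\min g\ge\min f-4\ell T.\tag{7}$$

**Stationarity.** The first term of (2) grows linearly in $|x_0|+\|S\|_{\rm op}$, and the second diverges as $\det S\to0$. So a minimizer exists. Put
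$$F(z)=\bar f(x_0+Sz),\qquad G(z)=\bar g(x_0+Sz),\qquad H=F-G.$$
Perturbing $x_0$, and perturbing $S$ by right multiplication, gives
$$\mathbb E\nabla F(Z)=0,\qquad\mathbb E[\nabla F(Z)Z^\top]=TI.\tag{8}$$
Differentiation under the expectation is valid because $F$ is Lipschitz. By convexity, every $z$ satisfies
$$F(z)\ge\mathbb E[F(Z)+\langle\nabla F(Z),z-Z\rangle]=\mathbb EF-\ell T.$$
Hence $\mathbb EF\le\min f+1$.

**The projection has little effect.** Let $X=x_0+SZ$ and $\varrho=\operatorname{dist}(X,\mathcal X)$. Since $F(Z)\ge\min f+\Lambda^8\varrho$, we have $\mathbb E\varrho\le\Lambda^{-8}$. For a unit vector $e$ and an independent copy $X'$,
$$\sqrt{2/\pi}\,|S^\top e|\le\mathbb E|X-X'|\le1+2\mathbb E\varrho\le2.$$
Thus $\|S\|_{\rm op}\le3$. It follows that $F$ is $6\Lambda^8$-Lipschitz and that $\varrho$ is a $3$-Lipschitz function of $Z$. Gaussian concentration gives $\mathbb E\varrho^3\le C$, so
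$$\|\varrho\|_2\le(\mathbb E\varrho\,\mathbb E\varrho^3)^{1/4}\le C\Lambda^{-2}.$$

Since $T\ge C_1/\Lambda$, a large universal $C_1$ ensures
$$2\|\varrho\|_2\le T/(8R),\qquad6\Lambda^8e^{-R^2/2}\le T/4.$$
The penalty terms cancel in $H$. Under the premise of (7), therefore,
$$\|H\|_2\le\|f-g\|_{L^2(q_T)}+2\|\varrho\|_2\le T/(4R).$$

**A weighted tangent inequality.** Write a minimizer of $G$ as $te$, with $t\ge0$ and $|e|=1$. Put $Z_e=\langle e,Z\rangle$, and let $w$ be $1+Z_e/R$ clipped to $[0,2]$. Then $\mathbb Ew=1$ and $|\nabla w|\le1$. Convexity of $G$ gives
$$\min g=G(te)\ge\mathbb E[w(G-\langle\nabla G,Z\rangle)]+t\,\mathbb E[w\,\partial_eG].\tag{9}$$

By (8) and the bound $\mathbb E(|Z_e|-R)_+\le e^{-R^2/2}$,
$$\mathbb E[w\,\partial_eF]\ge\frac{T-6\Lambda^8e^{-R^2/2}}R\ge\frac{3T}{4R}.$$
Gaussian integration by parts gives
$$\mathbb E[w\,\partial_eH]=\mathbb E[H(Z_ew-\partial_ew)]\le3\|H\|_2\le\frac{3T}{4R}.$$
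So the last term in (9) is nonnegative.

Next, the variable $F(0)-F(Z)+\langle\nabla F(Z),Z\rangle$ is nonnegative. By (8) and Jensen's inequality, its mean is at most $\ell T$. Since $0\le w\le2$,
$$\mathbb E[w(F-\langle\nabla F,Z\rangle)]\ge F(0)-2\ell T\ge\min f-2\ell T.$$
A second integration by parts gives
$$\big|\mathbb E[w(H-\langle\nabla H,Z\rangle)]\big|=\big|\mathbb E\big[H\big(w-w(|Z|^2-\ell)+\langle\nabla w,Z\rangle\big)\big]\big|\le(3+2\sqrt{2\ell})\|H\|_2\le2\ell T.$$
Substituting these bounds into (9) proves (7).

**Mixing over $T$.** Let $x$ be the $L^2$ distance between $f$ and $g$ under the full Gaussian design, and put $T_0=8R\sqrt{J+1}\,x$. Every grid point $T\ge T_0$ satisfies the premise of (7).

If $T_0\le1/\ell$, the smallest such point is at most $2T_0+\zeta/\ell$, so $\min f-\min g\le8\ell T_0+4\zeta$. If $T_0>1/\ell$, then $\operatorname{osc}(f-g)\le2$ gives $\min f-\min g\le x+2\le x+2\ell T_0$. Since $R\sqrt{J+1}\le C\log(\ell/\zeta)$, undoing the scaling yields in both cases
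$$\min f-\min g\le C\ell\log(\ell/\zeta)\,x+4\zeta LD.\tag{10}$$

**Two players.** For convex-concave $f,g$, apply (10) to $f(\cdot,v_f),g(\cdot,v_f)$ and to $-f(u_f,\cdot),-g(u_f,\cdot)$. With $b=Cd\log(d/\zeta)\|f-g\|_{L^2(q(f))}+4\zeta LD+\epsilon$, this gives
$$\operatorname{val}f-b\le\min_ug(u,v_f)\le\operatorname{val}g\le\max_vg(u_f,v)\le\operatorname{val}f+b.$$
Lemma 2 follows. ∎

### B.2 Per-iteration Error Bound

**Fact 3** (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Suppose predictions and outcomes lie in $[-Q_{\max},Q_{\max}]$. The exponentially weighted average of $N$ experts, with rate $1/(8Q_{\max}^2)$, has total squared loss at most $8Q_{\max}^2\log N$ above that of every expert.

**Lemma 5.** *Let $\hat a_k(s)=\frac1n\sum_t\mathcal O_\epsilon(f_t(s))$ in iteration $k$. With probability at least $1-\delta/2$, for every $k<K$,*
$$\mathbb E_{\sigma_{\mathcal S}}\Big[|\operatorname{val}Q_{k+1}(s)-\operatorname{val}\mathcal TQ_k(s)|+\operatorname{gap}_{\mathcal TQ_k(s)}(\hat a_k(s))\Big]\le\mathcal E.$$

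*Proof.* Condition on the iterations before $k$, and put $g(s,a)=\mathbb E[y|s,a]$. Choose $f^*\in\mathcal G$ with $\|f^*-\mathcal TQ_k\|_{(2)}\le\Delta_2+Q_{\max}/\sqrt n$. Let $\|\cdot\|_t$ be the $L^2$ norm under the conditional law of $(s_t,a_t)$.

For a predictable sequence of functions $\phi_t$ bounded by $Q_{\max}$, put
$$Y_t=(\phi_t(s_t,a_t)-y_t)^2-(g(s_t,a_t)-y_t)^2,\qquad x_t=\|\phi_t-g\|_t^2.$$
Then $\mathbb E_tY_t=x_t$, $|Y_t|\le4Q_{\max}^2$ and $\mathbb E_tY_t^2\le16Q_{\max}^2x_t$. For $\lambda=1/(32Q_{\max}^2)$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives
$$\mathbb E_te^{\pm\lambda Y_t}\le e^{\pm\lambda x_t+\lambda x_t/2}.$$
Apply Markov's inequality to the resulting supermartingales. With probability at least $1-\delta/(2K)$,
$$\Big|\sum_tY_t-\sum_tx_t\Big|\le\frac12\sum_tx_t+CQ_{\max}^2\log(2K|\mathcal G|/\delta)$$
holds simultaneously for the sequence $(f_t)$ and for all constant sequences in $\mathcal G$.

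By Fact 3 and the definition of $Q_{k+1}$, both $(f_t)$ and $Q_{k+1}$ have total loss at most $8Q_{\max}^2\log|\mathcal G|$ above that of $f^*$. Consequently,
$$\frac1n\sum_t\big(\|f_t-g\|_t+\|Q_{k+1}-g\|_t+\|f^*-g\|_t\big)\le C\Big(\Delta_2+\epsilon+Q_{\max}\sqrt{\log(2K|\mathcal G|/\delta)/n}\Big).$$

Each $f_t(s)$ is an average of members of $\mathcal F$, so it is convex-concave and $L$-Lipschitz. Apply Lemma 2 at every state to the pairs $(f_t,f^*)$ and $(f_t,Q_{k+1})$. Integrate over $s$, average over $t$, and use $\zeta LD\le Q_{\max}/n$. For a large enough constant in $\mathcal E$, we obtain
$$\mathbb E_{\sigma_{\mathcal S}}\Big[|\operatorname{val}Q_{k+1}(s)-\operatorname{val}f^*(s)|+\frac1n\sum_t\operatorname{gap}_{f^*(s)}\big(\mathcal O_\epsilon(f_t(s))\big)\Big]\le\mathcal E/2.$$
The function $\operatorname{gap}_{f^*(s)}$ is convex, so its value at $\hat a_k(s)$ is at most this average. Replacing $f^*$ by $\mathcal TQ_k$ then costs at most $3\|f^*-\mathcal TQ_k\|_{(1)}\le\mathcal E/2$. A union bound over $k$ finishes the proof. ∎

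### B.3 Error Propagation Across Iterations

Put
$$e_k(s)=|\operatorname{val}Q_k(s)-V^*(s)|\quad(k\le K),\qquad \xi_k(s)=|\operatorname{val}Q_{k+1}(s)-\operatorname{val}\mathcal TQ_k(s)|\quad(k<K).$$
The Bellman operator depends on $Q_k$ only through its values, so
$$\|\mathcal TQ_k(s)-Q^*(s)\|\le\gamma\mathcal Pe_k(s).\tag{11}$$
Hence $e_{k+1}\le\xi_k+\gamma\mathcal Pe_k$. Append the terms $e_{K+1}(s)=\|\mathcal TQ_K(s)-Q^*(s)\|$ and $\xi_K=0$. Lemmas 4 and 5 give
$$\operatorname{Err}_\rho(\mathcal TQ_K)\le2Q_{\max}\gamma^K+C_\rho\mathcal E/(1-\gamma).$$
By Lemma 3, replacing $\mathcal TQ_K$ by $\hat Q$ adds at most $110c_0(\rho)(\Delta_1+\gamma\epsilon+\eta)$, except with probability $\delta/2$. ∎

## Appendix C: Proof of Corollary 1

Put $\Gamma(s)=\operatorname{gap}_{Q^*(s)}(\hat\pi(s),\hat\mu(s))$. By (11),
$$\tfrac12\Gamma(s)\le\tfrac12\operatorname{gap}_{\mathcal TQ_{K-1}(s)}(\hat a_{K-1}(s))+\gamma\mathcal Pe_{K-1}(s).$$
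Apply Lemma 4 under $\sigma_{\mathcal S}$, with $\Gamma/2$ in place of $e_K$. On the event of Lemma 5,
$$\mathbb E_{\sigma_{\mathcal S}}\Gamma\le2\big(2Q_{\max}\gamma^K+C_{\sigma_{\mathcal S}}\mathcal E/(1-\gamma)\big).$$

For any pair of policies, telescoping the Bellman equation gives
$$V^{\pi,\mu}(s_0)-V^*(s_0)=\sum_{t\ge0}\gamma^t\,\mathbb E\big[Q^*(s_t,\pi(s_t),\mu(s_t))-V^*(s_t)\big].\tag{12}$$
Weak duality gives $\min_uQ^*(s,u,\hat\mu(s))\le V^*(s)\le\max_vQ^*(s,\hat\pi(s),v)$. So the bracket in (12) is at most $\Gamma(s_t)$ when $\pi=\hat\pi$, and at least $-\Gamma(s_t)$ when $\mu=\hat\mu$. For all $\pi',\mu'$, Assumption 4 now gives
$$\mathbb E_\rho\big[V^{\hat\pi,\mu'}-V^{\pi',\hat\mu}\big]\le\frac{2C_\rho}{1-\gamma}\mathbb E_{\sigma_{\mathcal S}}\Gamma.$$

Against a fixed opponent, each player faces a bounded discounted Borel decision process. For every positive tolerance, such a process has a pure stationary policy that is optimal within that tolerance at $\rho$-almost every state (Blackwell, 1965; Strauch, 1966). The supremum and infimum can therefore be taken inside the expectation. ∎

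## Appendix D: Proof of Theorem 3

### D.1 The Games

Let $\mathcal S=[0,1]\times[-1,1]$, with $s=(x,w)$, $\sigma_{\mathcal S}$ uniform, and $r(s,a)=w$. A game is indexed by a Lipschitz function $\phi(x,a)$ with $|\phi|\le1/2$ that is convex-concave and $1$-Lipschitz in $a$. The next state has $x'$ uniform and, independently, $w'$ with density $\frac12(1+\phi(x,a)w')$.

Then $\mathbb Ew'=\phi/3$, and every transition law lies between $\frac12\sigma_{\mathcal S}$ and $\frac32\sigma_{\mathcal S}$. Bounding KL divergence by $\chi^2$ divergence shows that one transition under $\phi$ and under $\phi'$ has KL divergence at most $(\phi-\phi')^2(x,a)$.

For a finite family $\Phi$ of such functions, take
$$\mathcal F=\{w+\tfrac\gamma3\phi+\kappa:\ \phi\in\Phi,\ |\kappa|\le1/(1-\gamma)\}.$$
Write $\bar\phi=\int_0^1\operatorname{val}\phi(x,\cdot)\,dx$. In game $\phi$, the Bellman operator maps the member with parameters $(\phi',\kappa)$ to the member with parameters $(\phi,\gamma\kappa+\gamma^2\bar\phi'/3)$. So $\mathcal F$ is Bellman complete, and
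$$Q^*=w+\frac\gamma3\phi+\frac{\gamma^2}{3(1-\gamma)}\bar\phi.\tag{13}$$
Also $N(\eta)\le|\Phi|\,(2+1/((1-\gamma)\eta))$, which gives the entropy bound for both families below.

We describe the case $m=d$. For the bilinearly coupled case, assume by symmetry that $d_u\ge d_v$ and delete $v$ from every formula.

For $t\le1/4$, choose a maximal $2t$-separated set $a_1,\dots,a_B$ in the ball of radius $1/2$ in $\mathbb R^m$. Comparing volumes gives $(4t)^{-m}\le B\le t^{-m}$. Put $b(y)=(1-|y|^2)_+^2$. Its gradient is bounded by $2$ and is $8$-Lipschitz. The bumps $b((a-a_j)/t)$ are nonzero on disjoint balls.

We use Le Cam's inequality. If two nonnegative losses sum to at least $\tau$ for every output, then their expectations under two respective laws sum to at least $\tau(1-\mathrm{TV})$. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

### D.2 Adaptive Sampling

Split $[0,1]$ into $M$ equal intervals $I_i$, and let $\chi_i$ be the tent function of height $1$ supported on $I_i$. For $\omega\in\{0,\dots,B\}^M$, put
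$$\phi_\omega(x,a)=\frac{|u|^2-|v|^2}4+\frac{t^2}{16}\sum_{i:\omega_i\ne0}\chi_i(x)\,b\Big(\frac{a-a_{\omega_i}}t\Big).$$
The second term has a $\frac12$-Lipschitz gradient in $a$, so $\phi_\omega$ is convex-concave. Draw the $\omega_i$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,B\}$.

By (13), $\operatorname{Err}_\rho(\hat Q)\ge\sum_i\ell_i(\omega_i)$, where
$$\ell_i(\omega_i)=\tfrac12\,\mathbb E_\rho\Big[\mathbf 1\{x\in I_i\}\operatorname{osc}\big(\hat Q(s)-\tfrac\gamma3\phi_\omega(x,\cdot)\big)\Big].$$
For $j\ge1$, the triangle inequality gives $\ell_i(0)+\ell_i(j)\ge t^2/(384M)$.

Let $n_i$ count the queries with $x\in I_i$, out of $n$ in total. Compare the laws of the observations under $\omega_i=0$ and $\omega_i=j$, with the other coordinates fixed. Use the chain rule and the disjointness of the bumps. Averaged over $i$, $j$ and the other coordinates, the KL divergence is at most
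$$\frac{t^4}{256MB}\sum_i\mathbb E[n_i\mid\omega_i=0]\le\frac{2nt^4}{256MB}.$$
If $n\le MBt^{-4}$, the average total variation distance is at most $1/2$. The Bayes risk is then at least $t^2/1536$. Taking $t^2=1536\alpha$ proves (a).

### D.3 Fixed Sampling

Let $H(y)=|y|^2/2$ for $|y|\le1$, and $H(y)=|y|-1/2$ otherwise. With $y=(y_u,y_v)=(a-a_j)/t$, put
$$\phi_{j,\pm}(a)=\frac t4\,\Psi_\pm(y),\qquad\Psi_\pm(y)=H(y_u)-H(y_v)\pm\frac{(1+y_1)b(y)}{20},$$
where $y_1$ is the first coordinate of $y_u$. The last term vanishes outside the unit ball and has a $1$-Lipschitz gradient. So $\Psi_\pm$ is convex-concave.

Since the queries do not depend on the observations, some ball $j$ receives at most $n/B$ queries in expectation. On that ball $|\phi_{j,+}-\phi_{j,-}|\le t/20$, and elsewhere the two functions agree. If $n\le Bt^{-2}$, the two laws of the observations have total variation distance at most $1/2$.

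**The $Q$-functions are separated.** We have $\Psi_+(y_u,0)\ge0$ and $\Psi_-(0,y_v)\le-1/20$ for all $y_u,y_v$. Hence $\operatorname{val}\phi_{j,+}-\operatorname{val}\phi_{j,-}\ge t/80$. Since $\phi_{j,+}\ge\phi_{j,-}$, equation (13) shows that the two optimal $Q$-functions differ everywhere by at least $ct/(1-\gamma)$.

**The equilibria are separated.** Put $\theta=1/20$, and let $e_1$ be the first coordinate vector. Using $b(y)\ge1-2|y|^2$ when $|y_v|\le1$, and $b\ge0$ otherwise, we get
$$\Psi_+(-\theta e_1,y_v)+\Psi_-(\theta e_1,y_v)=\theta^2-2H(y_v)-2\theta^2b(\theta e_1,y_v)\le-\theta^2/2.$$
Also $\Psi_+(y_u,0)+\Psi_-(y_u,0)\ge0$. Thus every action $a$ satisfies
$$\operatorname{gap}_{\phi_{j,+}}(a)+\operatorname{gap}_{\phi_{j,-}}(a)\ge t\theta^2/8.$$

Now apply (12) to each player's pointwise best response under $Q^*$. The terms of each sum have a fixed sign, and the state law at every time dominates $\frac12\sigma_{\mathcal S}$. Therefore, in game $\phi$,
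$$\operatorname{NashGap}_\rho(\pi,\mu)\ge\frac{\gamma}{6(1-\gamma)}\,\mathbb E_{\sigma_{\mathcal S}}\operatorname{gap}_\phi(\pi(s),\mu(s)).$$
So the Nash gaps of any policy pair in the two games also sum to at least $ct/(1-\gamma)$.

Le Cam's inequality with $t=C(1-\gamma)\alpha$ proves both claims in (b). ∎
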